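# Preconditioners With Clustered Spectra For Least Squares Estimations From $O(n)$ Sub-Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n$-th order least squares estimator based on $M$ samples of a stationary process solves a Toeplitz or near-Toeplitz normal equation. Ng and Chan proved that a circulant preconditioner clusters its spectrum around 1 when $M$ grows like $n^{3+\nu}$. For sub-Gaussian data, known concentration estimates reduce the requirement to $M/(n\log n)\to\infty$. We remove the logarithm by using a preconditioner that is block diagonal in the Fourier basis. The process is assumed to be linear in independent sub-Gaussian variables and to have a positive spectral density in the Wiener class, with known bounds. The preconditioner is formed in $O(M\log M)$ operations and applied in $O(n\log n)$. If $0<\epsilon\le1$ and $M\ge C\epsilon^{-2}n$, then with probability tending to 1 the preconditioned system has bounded condition number and only boundedly many eigenvalues outside $[1-\epsilon,1+\epsilon]$. We also prove that no circulant can achieve this. For real or circularly symmetric Gaussian data, $\epsilon\le1/3$ and $400n\le M\le c\epsilon^{-2}n\log n$, with probability tending to 1 every positive definite circulant leaves at least $n^{1/10}$ such eigenvalues. The order $\epsilon^{-2}n\log n$ is sharp. The results cover all four standard windowing methods. The constants are not optimized and are very large.

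**Key Words.** Least squares estimations, Toeplitz matrix, circulant matrix, Cauchy-like matrix, preconditioned conjugate gradient method, clustered spectrum, sample size.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05, 60B20

## 1 Introduction

### 1.1 Background

In linear prediction and in finite impulse response system identification, one fits $n$ filter coefficients to samples $x_1,\dots,x_M$ of a stationary process by minimizing $\|T\mathbf b-\mathbf y\|$. Here $T$ is a Toeplitz data matrix whose shape is set by a windowing method. The estimator satisfies
$$N\mathbf b=\frac1M T^*\mathbf y,\qquad N=\frac1M T^*T. \tag{1}$$

Superfast direct methods solve Toeplitz systems in $O(n\log^2n)$ operations [3]. One can instead apply the conjugate gradient method with a preconditioner $P$, and its speed then depends on the spectrum of $P^{-1}N$. We call an eigenvalue of $P^{-1}N$ an *$\epsilon$-outlier* if it lies outside $[1-\epsilon,1+\epsilon]$. The spectrum is *clustered* if for each $\epsilon>0$ there is a $K$ such that the probability of having at most $K$ $\epsilon$-outliers tends to 1 as $n\to\infty$. Our question is how many samples are needed for clustering.

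### 1.2 Iterative Methods And Sample Sizes

Circulant preconditioners go back to Strang [18] and T. Chan [6]. Their clustering properties for a fixed generating function were established by R. Chan and Strang [4] and by R. Chan and Yeung [5]. Ng and Chan [13] took T. Chan's approximation $C_n$ of the sample covariance matrix as a preconditioner for (1). Their main result, Theorem 5, gives clustering for four windowing methods when $M$ is at least of order $n^{3+\nu}$, $\nu>0$. It assumes a positive spectral density in the Wiener class and sample autocovariances of variance $O(1/M)$. Related problems were treated by Ng [12] and by Ng and Plemmons [14].

The proof in [13] shows that $N$ is close in norm to the true covariance matrix. Sharper estimates of this kind are now available; see Meckes [11], Xiao and Wu [20], and Djehiche, Mazhar and Rojas [7]. For instance, [7, Theorem 3.4] gives an error of order $(n\log n/M)^{1/2}$ for independent sub-Gaussian inputs when $M\ge n\log n$. Such estimates yield clustering when $M/(n\log n)\to\infty$, and we regard this as the best known result.

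That approach cannot reach $M=O(n)$. Onatski and Kargin [15] showed that for Gaussian white noise, the smallest eigenvalue of the rectangular Toeplitz Gram matrix tends to zero at every fixed aspect ratio. Nevertheless, the experiments in [13] show fast convergence with $O(n)$ samples.

### 1.3 Outline

We work with processes that are linear in independent sub-Gaussian variables and have a positive spectral density in the Wiener class. This is assumption (**B**) in §3.1. It is stronger than the variance condition of [13], but it includes the Gaussian processes for which that condition was verified there.

In the Fourier basis, T. Chan's approximation of a matrix keeps only the diagonal. Our preconditioner keeps diagonal blocks, which are chosen from the data and from a bound on the constants in (**B**). We prove that $C\epsilon^{-2}n$ samples then leave only boundedly many $\epsilon$-outliers. In particular the spectrum is clustered whenever $M/n\to\infty$, however slowly (Theorem 1 and Corollary 1).

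We also prove that for real or circularly symmetric Gaussian data with $M\ge400n$, every circulant needs $M$ of order $\epsilon^{-2}n\log n$ (Theorem 3). Together with the known upper bound (Theorem 2), this gives the exact order of the sample size in the theorem of Ng and Chan for such data.

Several of our tools are borrowed. The passage to a Cauchy-like matrix is standard; see Gohberg, Kailath and Olshevsky [8]. It underlies the hierarchical solvers of [19, 1], which compress the off-diagonal blocks that we discard. Lemma 2 adapts Kovrijkine's use of good intervals and the Remez inequality [10]. The choice of blocks and Lemma 3 use the stopping time and Whitney decompositions of Calderón–Zygmund theory [17]. Theorem 3 uses the second moment method of sparse signal detection [9].

In §2 we construct the preconditioner and prove the estimates that hold for a given data record. In §3 we give the probabilistic analysis. Circulant preconditioners are treated in §4, and §5 contains concluding remarks.

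## 2 Results For A Given Data Record

Throughout, $m=M/n$ and $\kappa\ge1$ is a given number. The letters $C,c$ denote positive constants that depend only on $\kappa$ and may change from line to line, and $n\ge C$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|t|_n$ for the distance from $t$ to $n\mathbb Z$. Frequency indices $i,j$ are taken modulo $n$.

### 2.1 Windowing Methods

In forming matrices we put $x_t=0$ for $t\notin[1,M]$. The data matrix has entries $x_{t-k}$ with $\alpha\le t\le\beta$ and $0\le k<n$, so
$$N_{kl}=\frac1M\sum_{t=\alpha}^{\beta}\bar x_{t-k}x_{t-l}. \tag{2}$$
The *correlation* method takes $(\alpha,\beta)=(1,M+n-1)$, and the *covariance* method takes $(n,M)$. The choices $(1,M)$ and $(n,M+n-1)$ give the *pre-windowed* and *post-windowed* methods. We fix any one of the four.

Let $z_j=e^{2\pi\mathrm ij/n}$, let $F=(z_j^k/\sqrt n)_{k,j}$ be the Fourier matrix, and put $\hat N=F^*NF$. Define
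$$\gamma_0=\tfrac12(N_{00}-N_{n-1,n-1}),\qquad \gamma_l=N_{0l}-N_{n-1,l-1}\quad(1\le l<n),$$
$$\xi_j=\sum_{l=0}^{n-1}\gamma_lz_j^l,\qquad a_j=\frac1{\sqrt M}\sum_{k=1}^{n-1}x_{\alpha-k}z_j^k,\qquad b_j=\frac1{\sqrt M}\sum_{k=1}^{n-1}x_{\beta+1-k}z_j^k.$$
Let $H$ be the Hermitian circulant with $H_{jj}=0$ and $H_{ij}=1/(n(1-\bar z_iz_j))$ for $i\ne j$.

**Lemma 1** *For $i\ne j$,*
$$\hat N_{ij}=H_{ij}\,(\bar\xi_i+\xi_j+\bar a_ia_j-\bar b_ib_j). \tag{3}$$
*Moreover, for $i,i'\neq j$,*
$$\|H\|\le\frac12,\qquad |H_{ij}-H_{i'j}|\le\frac{|i-i'|_n}{|i-j|_n\,|i'-j|_n}. \tag{4}$$

**Proof:** With indices modulo $n$,
$$n(1-\bar z_iz_j)\hat N_{ij}=\sum_{k,l}\bar z_i^kz_j^l\,(N_{kl}-N_{k-1,l-1}).$$
The terms with $k=0$ or $l=0$ add up to $\bar\xi_i+\xi_j$. For $k,l\ge1$, (2) shows that the bracket equals $(\bar x_{\alpha-k}x_{\alpha-l}-\bar x_{\beta+1-k}x_{\beta+1-l})/M$. This gives (3).

Next, $H=-F^*\operatorname{diag}\big((k-\frac{n-1}2)/n\big)F$, which bounds the norm. The last inequality follows from $4|i-j|_n\le n|z_i-z_j|\le2\pi|i-j|_n$. □

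### 2.2 Construction of the Preconditioner

Put
$$\Lambda=\lceil e^{19}\kappa\rceil,\qquad q=\lceil2^{14}\kappa^2\Lambda\rceil,\qquad B=2^{10\Lambda+1},\qquad \ell=\lfloor n^{1/4}\rfloor.$$
A further constant $\Theta$, depending only on $\kappa$, is fixed in §3.2. We assume $m\ge8\kappa q$ and put $\nu=q\lceil2m/q\rceil$, so that $2m\le\nu\le3m$.

**Step 1 (Weights).** With $\omega=\omega(y)=e^{-2\pi\mathrm iy/n}$, define the row vector
$$Y(y)=\Big(M^{-1/2}\sum_{t=1}^Mx_t\omega^t,\ \ 1,\ \ \omega^M\Big).$$
The points of $\nu^{-1}\mathbb Z$ are called *grid points*, and the intervals $[p/q,(p+1)/q)$, $p\in\mathbb Z$, are called *cells*. For a cell $J$, let $G_J$ be the average of the 3-by-3 matrix $Y^*Y$ over the $\nu/q$ grid points in $J$. The cell is *good* if the eigenvalues of $G_J$ lie in $[1/(2\kappa),2\kappa]$, and *bad* otherwise.

Let $d_j$ be the least integer $d\in[1,\log n]$ such that at least half of the cells in $[j-d,j+d)$ are good. If there is none, put $d_j=\lfloor\log n\rfloor+1$. Define
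$$W_j=\max_i\,(B^{d_i}-|i-j|_n),\qquad W=\operatorname{diag}(W_j).$$
Then
$$W_j\ge B^{d_j}\ge1,\qquad W_j\le W_i\,(1+|i-j|_n). \tag{5}$$

**Step 2 (Blocks).** Let $\eta_j=\sum_{\ell<l<n-\ell}\gamma_lz_j^l$. For $\delta>0$, put
$$h_j=W_j\big(1+\delta^{-2}(|\eta_j|^2+|a_j|^2+|b_j|^2)\big).$$
An integer $p$ is a *cut* if
$$\sum_{j=p}^{p+r-1}h_j\le\Theta r\quad\text{and}\quad\sum_{j=p-r}^{p-1}h_j\le\Theta r\qquad\text{for all }1\le r\le n. \tag{6}$$
The *blocks* are the sets $I=\{p,\dots,p'-1\}$ between consecutive cuts $p<p'$. If there is no cut, all $n$ indices form one block. We call $\delta$ *accepted* if
$$\sum_I|I|^3\le n\log n. \tag{7}$$

**Step 3 (Preconditioner).** Take the smallest accepted $\delta$ among the numbers $\kappa2^{-p}$, $0\le p\le\log_2n$. If none is accepted, use blocks of size one. Let $\hat P$ be the block diagonal part of $\hat N$, and put
$$P=F\hat PF^*.$$
With blocks of size one, $P$ is T. Chan's circulant approximation of $N$.

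We now count the operations. The vectors $\xi,\eta,a,b$ and all the $G_J$ are obtained by FFTs in $O(M\log M)$ operations. The row sums of $\hat N$ are the entries of $\sqrt nF^*N\mathbf e_0$, where $\mathbf e_0$ is the first coordinate vector. So (3) yields the diagonal of $\hat N$ after a few products with the circulant $H$.

Partial sums give the $d_j$ in $O(n\log n)$ operations, and sweeps in both directions give the $W_j$ in $O(n)$. For each $\delta$, the cuts are found in $O(n)$ operations from sliding maxima and minima of the partial sums of $h_j-\Theta$. By (7), forming and factoring the blocks costs $O(n\log n)$. Thus the setup costs $O(M\log M)$, and each product with $N$ or $P^{-1}$ costs $O(n\log n)$.

### 2.3 A Lower Bound For The Normal Matrix

The small eigenvalues of $N$ are caused by bad cells. The weights measure this effect frequency by frequency.

**Lemma 2** *If $d_j\le\log n$ for all $j$, then $\hat N\ge cW^{-1}$.*

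**Proof:** Fix $v\in\mathbb C^n$. Let $f_t=M^{-1/2}\sum_kx_{t-k}v_k$, and define the vector function
$$u(y)=\Big(\sum_{k=0}^{n-1}v_k\omega^k,\ \ -\sum_{t=1}^{n-1}f_t\omega^t,\ \ -\sum_{t=1}^{n-1}f_{M+t}\omega^t\Big)^T.$$
Then $Yu=\sum_{t=n}^Mf_t\omega^t$. Every windowing method retains the rows $n,\dots,M$. Hence Parseval's identity gives $v^*Nv\ge(\nu n)^{-1}\sum_y|Y(y)u(y)|^2$, where $y$ runs over the grid points in $[0,n)$.

Put $\mu_j=\max_{|y-j|\le1/2}\|u(y)\|$. Since $|(F^*v)_j|^2\le\mu_j^2/n$, it suffices to show that
$$\sum_j\frac{\mu_j^2}{W_j}\le\frac C\nu\sum_y|Yu|^2. \tag{8}$$

*Reduction to dominant indices.* Call $j$ *dominant* if $\mu_i\le\mu_j(1+|i-j|_n)^2$ for all $i$. Given $k$, let $j$ maximize $\mu_j(1+|j-k|_n)^{-2}$. By the triangle inequality $j$ is dominant, and $\mu_k\le\mu_j(1+|j-k|_n)^{-2}$. By (5), the left side of (8) is therefore at most $C$ times the same sum over dominant $j$.

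We shall prove that for dominant $j$, with $d=d_j$,
$$\mu_j^2\le C\,2^{10\Lambda d}\,\frac1\nu\sum_{y\in[j-d,j+d)}|Yu|^2. \tag{9}$$
This implies (8). Indeed $2^{10\Lambda d_j}/W_j\le2^{-d_j}$, so each grid point $y$ receives total weight at most $C\sum_j2^{-|y-j|_n}\le C$.

*Approximation by a polynomial.* We may assume $\mu=\mu_j>0$. Dominance gives $\|u(y)\|\le2\mu|y-j\pm2\mathrm i|^2$ for real $y$. The entire function $u(z)$ is bounded in the lower half plane, and $e^{2\pi\mathrm iz}u(z)$ is bounded in the upper one. Divide these by $(z-j-2\mathrm i)^2$ and $(z-j+2\mathrm i)^2$ respectively, and apply the maximum principle for bounded analytic functions in a half plane. We obtain
$$\|u(z)\|\le2\mu(R+2)^2e^{2\pi R}\le\mu e^{10R}\qquad\text{for }|z-j|=R\ge1.$$

Let $D=\Lambda d$ and $\sigma=32^{-D}\mu/4$. Let $p$ be the Taylor polynomial of $u$ at $j$ of degree less than $D$. Cauchy's estimates with $R=D$ give
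$$\|u(y)-p(y)\|\le2\mu(e^{10}/\Lambda)^D\le\frac{\sigma}{14\kappa}\qquad\text{on }[j-d,j+d]. \tag{10}$$
In particular $\max\|p\|\ge\mu/2$ on this interval, which contains $2dq$ cells.

*Selection of cells.* The Remez inequality [2, §5.1] implies that a real polynomial $\phi$ of degree at most $D$ satisfies $\sup_J|\phi|\le(4|J|/|E|)^D\sup_E|\phi|$ for an interval $J$ and a subset $E$ of positive measure. It applies to $\|p\|$ by taking real scalar products with unit vectors. As $32^D\sigma<\mu/2$, fewer than $dq/4$ cells have $\|p\|<\sigma$ throughout.

Next consider $\Pi(y)=pp^*/(\|p\|^2+\sigma^2)$. The real and imaginary parts of its entries are 18 rational functions with values in $[-1,1]$. Each is constant or takes every value at most $2D$ times, so each has total variation at most $4D$. Hence $\Pi$ oscillates in norm by more than $1/(48\kappa^2)$ on at most $72\cdot48\kappa^2D\le dq/4$ cells.

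It follows that at least $dq/2$ cells $J$ are good, contain a point $y_0$ with $\|p(y_0)\|\ge\sigma$, and have oscillation at most $1/(48\kappa^2)$. On such a cell, $\operatorname{tr}\Pi(y_0)\ge1/2$ and $\operatorname{tr}G_J\le6\kappa$. Averaging over its grid points,
$$\operatorname{avg}|Yp|^2\ge\sigma^2\operatorname{avg}\,Y\Pi Y^*\ge\sigma^2\Big(\operatorname{tr}(G_J\Pi(y_0))-\frac{\operatorname{tr}G_J}{48\kappa^2}\Big)\ge\frac{\sigma^2}{8\kappa}.$$
By (10), $\operatorname{avg}|Y(u-p)|^2\le6\kappa\sigma^2/(14\kappa)^2\le\sigma^2/(32\kappa)$. The triangle inequality gives $\operatorname{avg}|Yu|^2\ge\sigma^2/(32\kappa)$. Summing over these cells proves (9). □

### 2.4 The Discarded Entries

Let $H^\circ$ be obtained from $H$ by setting its diagonal blocks to zero. Condition (6) was chosen to give the following weighted estimate.

**Lemma 3** *Let $\delta$ be accepted. If $|\phi_j|^2\le h_j$ and $|\psi_j|^2\le h_j$ for all $j$, then*
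$$\|\operatorname{diag}(\phi)H^\circ\operatorname{diag}(\psi)\|\le C\Theta.$$

**Proof:** By (7) there are at least two blocks. Divide each block into two halves whose lengths differ by at most one. Number the indices in a half as $1,2,\dots$, starting from the adjacent cut. Split the half into pieces $[1,2),[2,4),[4,8),\dots$, and join an incomplete last piece to its predecessor. A piece $Q$ that starts at position $r$ has $r\le|Q|\le3r$. So its distance from every other block is at least $|Q|/3$, and (6) gives
$$\sum_{j\in Q}h_j\le2\Theta|Q|. \tag{11}$$

Let $E$ be the operator that averages over each piece, and let $Q(i)$ be the piece containing $i$. If $Q$ and $Q'$ lie in different blocks, the distances between their points agree up to a factor 7. By (4), $H_{ij}$ therefore differs from its average over $Q(i)\times Q(j)$ by at most $C(|Q(i)|+|Q(j)|)/|i-j|_n^2$. Hence, for any vectors $f$ and $g$,
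$$|g^*H^\circ f-(Eg)^*H^\circ Ef|\le C\sum_{i,j}(E|g|)_i(E|f|)_j\frac{|Q(i)|+|Q(j)|}{|i-j|_n^2},$$
where $i$ and $j$ lie in different blocks.

Consider the part containing $|Q(i)|$. For fixed $i$ we have $|i-j|_n\ge|Q(i)|/3$. Grouping the $j$ by dyadic distance bounds the sum over $j$ by $C$ times the Hardy–Littlewood maximal function of $E|f|$ at $i$. The maximal operator is bounded on $\ell^2(\mathbb Z_n)$ uniformly in $n$ [17, Chapter I]. The other part is symmetric. Since $\|H^\circ\|\le2\|H\|\le1$, we obtain
$$|g^*H^\circ f|\le C\,\big\|E|f|\big\|\,\big\|E|g|\big\|.$$
Finally, if $f_j=\psi_jv_j$, then (11) and the Cauchy–Schwarz inequality give $\|E|f|\|^2\le2\Theta\|v\|^2$. The same holds for $\phi$. □

Let $r_l$ be any numbers with $r_{-l}=\bar r_l$ and $\sum|r_l|\le\kappa$. They will be the autocovariances. For $0\le k\le\ell$, put
$$\xi_j^{(k)}=\sum_{l=1}^k(r_{-l}z_j^l-r_lz_j^{-l}),\qquad\rho_k=\max_j|\xi_j-\eta_j-\xi_j^{(k)}|.$$

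**Lemma 4** *Suppose that $d_j\le\log n$ for all $j$ and that Step 3 finds an accepted $\delta$. Then $P$ is positive definite, and the eigenvalues of $P^{-1}N$ lie between $c/(1+\rho_0)$ and $C(1+\rho_0)$. For each $0\le k\le\ell$, at most $2k$ of them differ from 1 by more than $C(\delta+\rho_k+n^{-1/3})$.*

**Proof:** Taking block diagonal parts in Lemma 2 gives $\hat P\ge cW^{-1}$.

The numbers $\xi_j^{(k)}$ are purely imaginary, so their contribution to (3) is $R_{ij}=H_{ij}(\xi_j^{(k)}-\xi_i^{(k)})$. For $l\ge1$,
$$\frac{z_j^l-z_i^l}{1-\bar z_iz_j}=-\sum_{p=0}^{l-1}z_i^{l-p}z_j^p,\qquad z_j^{-l}-z_i^{-l}=-(z_iz_j)^{-l}(z_j^l-z_i^l).$$
We use these expressions to define $R$ on the diagonal also. Then $R$ is Hermitian and $|R_{ij}|\le\kappa k/n$. Its rows are combinations of the vectors $(z_j^p)_j$ with $-k\le p<k$, so its rank is at most $2k$.

Write $\hat N-\hat P=R+R'$. The diagonal blocks of $R'$ are those of $-R$. By (6) and (7), the norm of such a block in $W^{1/2}R'W^{1/2}$ is at most
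$$\frac{\kappa k}n\sum_{j\in I}W_j\le\frac{\kappa\ell}n\Theta(n\log n)^{1/3}\le Cn^{-1/3}.$$
By (3), the rest of $R'$ is a sum of six terms $\pm\operatorname{diag}(\bar f)H^\circ\operatorname{diag}(g)$. In four of them one factor is the vector of ones and the other is $\eta$ or $\xi-\eta-\xi^{(k)}$. In the last two, $f=g=a$ and $f=g=b$. Lemma 3 bounds their weighted norms by $C\delta$, $C\rho_k$ and $C\delta^2$ respectively. As $\delta\le\kappa$,
$$\|W^{1/2}R'W^{1/2}\|\le C(\delta+\rho_k+n^{-1/3}).$$
Since $\hat P\ge cW^{-1}$, the matrix $\hat P^{-1/2}R'\hat P^{-1/2}$ obeys the same bound. The outlier count follows from the interlacing theorem.

For $k=0$ we have $R=0$, so $\pm(\hat N-\hat P)\le C(1+\rho_0)W^{-1}$. Both $\hat N$ and $\hat P$ dominate $cW^{-1}$. Hence each is at most $C(1+\rho_0)$ times the other. □

## 3 Probabilistic Analysis of the Convergence Rate

### 3.1 Assumptions

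We make the following assumption (**B**) on the process.

(**B1**) The process has mean zero, and $r_k=\mathcal E[x_{t+k}\bar x_t]$ does not depend on $t$. Moreover
$$\sum_k|r_k|\le\kappa,\qquad s(\theta)=\sum_kr_ke^{-\mathrm ik\theta}\ge1/\kappa.$$

(**B2**) We have $x_t=\sum_p\psi_{tp}\zeta_p$, with deterministic complex coefficients $\psi_{tp}$. The $\zeta_p$ are independent real variables with mean 0, variance 1 and $\mathcal E\exp(\zeta_p^2/\kappa)\le2$.

Two remarks are in order.

1. For $\kappa$ large enough, (**B2**) holds for all centered Gaussian processes. It also holds for linear processes driven by independent, identically distributed, centered sub-Gaussian noise, such as random binary inputs.

2. The construction needs only a valid $\kappa$. It does not use the $r_k$ or the tolerance $\epsilon$.

Put $\tau(k)=\sum_{|l|>k}|r_l|$ and $\mathbf x=(x_1,\dots,x_M)^T$. The sum (2) has between $M-n+1$ and $M$ terms that involve only observed samples. Therefore
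$$\mathcal EN_{kl}=\vartheta_{kl}\,r_{k-l},\qquad1-1/m\le\vartheta_{kl}\le1. \tag{12}$$

**Lemma 5 (Hanson–Wright and Hoeffding inequalities)** *For every complex matrix $Q$, vector $\mathbf w$ and $t>0$,*
$$\Pr\{|\mathbf x^*Q\mathbf x-\mathcal E\mathbf x^*Q\mathbf x|>t\}\le4\exp\Big(-c\min\Big(\frac{t^2}{\|Q\|_F^2},\frac t{\|Q\|}\Big)\Big),$$
$$\Pr\{|\mathbf w^*\mathbf x|>t\}\le4\exp(-ct^2/\|\mathbf w\|^2).$$
*In particular $\operatorname{Var}(\mathbf x^*Q\mathbf x)\le C\|Q\|_F^2$.*

**Proof:** For real forms in finitely many $\zeta_p$, the first bound is [16, Theorem 1.1] and the second is Hoeffding's inequality. Write $\mathbf x=\Psi\zeta$. Since $\Psi\Psi^*$ is the covariance matrix, $\|\Psi\|^2\le\kappa$. Apply the two inequalities to the real and imaginary parts of $\Psi^*Q\Psi$ and $\mathbf w^*\Psi$. Infinite sums are handled by truncation. □

### 3.2 Sizes of the Blocks

We shall show that the average of $h$ over a long interval is rarely large. The following counting lemma takes the place of independence between frequencies.

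**Lemma 6** *Let $A\ge2$, and let $t_j$ be at most $L$ random nonnegative integers. Suppose that for each $d\ge1$ the indices can be divided into at most $4d$ nonrandom classes such that*
$$\Pr\{t_j>d\text{ for all }j\in S\}\le A^{-26d|S|}$$
*for every subset $S$ of a class. Then $\Pr\{\sum_jA^{t_j}>3AL\}\le L^{-6}$.*

**Proof:** Put $k=\lceil LA^{-3d}\rceil$, so that $A^{3dk}\ge kA^{3d}\ge L$. The probability that some class contains $k$ indices with $t_j>d$ is at most
$$4d\,(eA^{3d})^kA^{-26dk}\le A^{-19dk}\le L^{-6}A^{-d}.$$
So with probability at least $1-L^{-6}$, we have $\#\{j:t_j>d\}\le4dLA^{-3d}$ for all $d\ge1$. In that case
$$\sum_jA^{t_j}\le AL\Big(1+\sum_{d\ge1}4dA^{-2d}\Big)\le3AL.\qquad\square$$

**Lemma 7** *Let $m\ge C$. With probability at least $1-1/n$, all $d_j$ are at most $\log n$. Moreover, for every fixed set $I$ of $L\le n$ consecutive indices,*
$$\Pr\Big\{\sum_{j\in I}W_j^2>CL\Big\}\le CL^{-6}.$$

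**Proof:** The diagonal of $\mathcal EG_J$ lies in $[1/\kappa,\kappa]$, and its $(1,2)$ and $(1,3)$ entries vanish. The $(2,3)$ entry of $G_J$ is the average of a geometric progression with ratio $e^{-2\pi\mathrm im/\nu}$. Its modulus is at most $2q/\nu\le1/(8\kappa)$. Hence in a bad cell, some entry in the first row of $G_J-\mathcal EG_J$ exceeds $1/(8\kappa)$ in modulus.

Let $\mathcal J$ be a set of cells that are distinct modulo $n$. If all of them are bad, there are $p\in\{1,2,3\}$ and multipliers $\phi_J\in\{0,\pm1,\pm\mathrm i\}$ with
$$\Big|\sum_{J\in\mathcal J}\phi_J(G_J-\mathcal EG_J)_{1p}\Big|>\frac{|\mathcal J|}{36\kappa}.$$
The values of the first entry of $Y$ at the grid points form the vector $(\nu/m)^{1/2}\Phi\mathbf x$, where $\Phi$ has orthonormal columns. For $p=1$ the sum is thus a centered quadratic form with $\|Q\|\le q/m$ and $\|Q\|_F^2\le3q|\mathcal J|/m$. For $p=2,3$ it is the conjugate of a linear form with $\|\mathbf w\|^2\le q|\mathcal J|/m$. There are $3\cdot5^{|\mathcal J|}$ choices, so Lemma 5 gives
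$$\Pr\{\text{all cells of }\mathcal J\text{ are bad}\}\le(60e^{-cm})^{|\mathcal J|}.$$

Let $d\le\log n$. If $d_j>d$, then more than $dq$ of the $2dq$ cells in $[j-d,j+d)$ are bad. A greedy colouring divides the indices into at most $4d$ classes in which these intervals are disjoint modulo $n$. For $S$ in one class and $m\ge C$,
$$\Pr\{d_j>d\text{ for all }j\in S\}\le(240e^{-cm})^{dq|S|}\le B^{-78d|S|}. \tag{13}$$
For $d>\log n$ the event is empty. Taking $|S|=1$ proves the first assertion. It also gives $\Pr\{B^{d_i}>r\}\le Cr^{-7}$ for $r\ge1$.

Let $I'$ consist of the indices within distance $L$ of $I$. Except with probability $CL^{-6}$, every $i\notin I'$ has $B^{d_i}\le\operatorname{dist}(i,I)$, and so has no influence on $W_j$ for $j\in I$. In that case
$$\sum_{j\in I}W_j^2\le\sum_{i\in I'}\sum_j(B^{d_i}-|i-j|_n)_+^2\le2\sum_{i\in I'}B^{3d_i}.$$
Now use (13) and Lemma 6 with $A=B^3$. □

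**Lemma 8** *There is a constant $C_1$ with the following property. Let $\tau(\ell)\le\delta\le\kappa$ and $\delta^2m\ge C_1$. Then for $g=\eta$, $a$ or $b$, and every fixed set $I$ of $L\le n$ consecutive indices,*
$$\Pr\Big\{\sum_{j\in I}|g_j/\delta|^4>CL\Big\}\le CL^{-5}.$$

**Proof:** By (12), $|\mathcal Eg_j|\le\tau(\ell)\le\delta$. Split $I$ into at most $p=\lceil1+\log L\rceil$ progressions with difference $p$. Let $S$ be a subset of one progression, and let $\phi_j\in\{\pm1,\pm\mathrm i\}$ for $j\in S$. Put $\hat\phi(l)=\sum_{j\in S}\phi_jz_j^l$, so that $\sum_{l=0}^{n-1}|\hat\phi(l)|^2=n|S|$.

For $g=a$ or $b$, the sum $\sum_S\phi_jg_j$ is a linear form with $\|\mathbf w\|^2\le|S|/m$. For $g=\eta$ it equals
$$\sum_{\ell<l<n-\ell}\hat\phi(l)\,(N_{0l}-N_{n-1,l-1}).$$
This is a difference of two quadratic forms. By (2), the matrix $Q$ of each is a Toeplitz matrix with diagonals $\hat\phi(l)/M$, in which some rows are replaced by zero. Therefore $\|Q\|_F^2\le|S|/m$. Summing the geometric series in its generating function gives
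$$\|Q\|\le\frac1M\sup_y\sum_{j\in S}\frac{Cn}{1+|y-j|_n}\le\frac Cm\Big(1+\frac{1+\log L}p\Big)\le\frac Cm.$$

Let $t_j$ be the least integer $t\ge0$ with $|g_j|\le2^{t+1}\delta$. If $t_j>d$ on $S$, then $|\sum_S\phi_j(g_j-\mathcal Eg_j)|>2^d\delta|S|/\sqrt2$ for one of the $4^{|S|}$ choices of $\phi$. By Lemma 5, this has probability at most
$$8\cdot4^{|S|}\exp(-c\,2^d\delta^2m|S|)\le16^{-26d|S|}$$
when $C_1$ is large. Apply Lemma 6 with $A=16$ to each progression, whose length is at most $\lceil L/p\rceil$. Since $|g_j/\delta|^4\le16^{t_j+1}$, the total sum is at most $CL$, except with probability $p(L/p)^{-6}\le CL^{-5}$. □

We have $h_j\le W_j^2+2\big(1+\delta^{-4}(|\eta_j|^4+|a_j|^4+|b_j|^4)\big)$. Hence there is a $\Theta_0$, depending only on $\kappa$, such that under the hypotheses of Lemmas 7 and 8,
$$\Pr\Big\{\sum_{j\in I}h_j>\Theta_0L\Big\}\le CL^{-5}. \tag{14}$$
We now fix $\Theta=12\Theta_0$. There is no circularity, because $h$ does not involve $\Theta$.

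**Lemma 9** *Under the hypotheses of Lemmas 7 and 8, $\delta$ is accepted with probability at least $1-C/\log n$.*

**Proof:** We first show that every block with $|I|\ge2$ satisfies $\sum_Ih_j>\Theta_0|I|$. An integer that is not a cut is an endpoint of an interval $[p,p']$ with
$$1\le p'-p\le n,\qquad\sum_{p\le j<p'}h_j>\Theta(p'-p).$$
Such a closed interval contains no cut, as we see by splitting the sum at the cut and using (6).

Cover the $|I|-1$ integers strictly between two consecutive cuts by a minimal family of these intervals. No integer lies in more than two of them, and each contains at most $2(p'-p)$ integers. Hence
$$2\sum_Ih_j>\Theta(|I|-1)/2\ge\Theta|I|/4.$$
If there is no cut, cover $1,\dots,n$ in the same way. The intervals lie within three periods, so $6\sum_Ih_j>\Theta n/2$. The claim holds in both cases.

There are at most $n$ possible blocks of each length. By (14),
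$$\mathcal E\sum_I|I|^3\le n+Cn\sum_{L\ge2}L^3L^{-5}\le Cn.$$
Markov's inequality completes the proof. □

### 3.3 Clustering of the Spectrum

We can now prove our main result.

**Theorem 1** *Let the process satisfy assumption* (**B**). *There is a constant $C$, depending only on $\kappa$, such that for $n\ge C$, $M\ge Cn$ and each of the four windowing methods, the following hold with probability at least $1-C/\log n$.*

(i) *$P$ is positive definite, and all eigenvalues of $P^{-1}N$ lie in $[1/C,C]$.*

(ii) *For every integer $0\le k\le n^{1/4}$, at most $2k$ eigenvalues $\lambda$ of $P^{-1}N$ satisfy*
$$|\lambda-1|>C\Big(\sqrt{n/M}+\tau(k)+n^{-1/3}\Big).$$

**Proof:** Let $\delta_0$ be the smallest of the values tried in Step 3 that is at least $\max(\sqrt{C_1/m},\tau(\ell))$. It exists when $m\ge C_1$, because $\tau(\ell)\le\kappa$. By Lemmas 7 and 9, with probability at least $1-C/\log n$, all $d_j$ are at most $\log n$ and $\delta_0$ is accepted. The value chosen in Step 3 then satisfies
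$$\delta\le\delta_0\le C\big(m^{-1/2}+\tau(\ell)+1/n\big).$$

It remains to bound $\rho_k$. The difference $\xi_j-\eta_j$ involves only the $2\ell+1$ coefficients $\gamma_l$ with $|l|_n\le\ell$. By (12), for $1\le l\le\ell$,
$$\mathcal E\gamma_l=\vartheta r_{-l}-\vartheta'r_{n-l},\qquad\mathcal E\gamma_{n-l}=\vartheta''r_{l-n}-\vartheta'''r_l,$$
with all four factors in $[1-1/m,1]$. Also $|\mathcal E\gamma_0|\le r_0/m$. Thus
$$|\mathcal E(\xi_j-\eta_j)-\xi_j^{(k)}|\le\kappa/m+\tau(k).$$

By Lemma 5, each $\gamma_l$ has variance at most $C/M$. By Markov's inequality, $\sum_{|l|_n\le\ell}|\gamma_l-\mathcal E\gamma_l|\le m^{-1/2}$ except with probability $C\ell/\sqrt n\le Cn^{-1/4}$. Therefore $\rho_k\le Cm^{-1/2}+\tau(k)$ for all $k\le\ell$ simultaneously. Since $\tau(\ell)\le\tau(k)\le\kappa$, Lemma 4 gives both assertions. □

Choosing $k$ so that $C\tau(k)\le\epsilon/3$, we obtain the counterpart of [13, Theorem 5].

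**Corollary 1** *Let the process satisfy assumption* (**B**). *For each $0<\epsilon\le1$ there is a $K$ such that, if $M\ge C\epsilon^{-2}n$, the probability that $P^{-1}N$ has at most $K$ $\epsilon$-outliers tends to 1 as $n\to\infty$. In particular, the spectrum is clustered whenever $M/n\to\infty$.*

For white noise one can take $K=0$, and for a moving average of order $k$ one can take $K=2k$.

On the event of Theorem 1, the conjugate gradient method gains any fixed factor in the energy norm of the error within a bounded number of steps. If in addition there are at most $K$ $\epsilon$-outliers, the error after $K+j$ steps is at most $(2C)^K\epsilon^j$ times the initial error. To see this, use the residual polynomial $(1-\lambda)^j\prod_i(1-\lambda/\lambda_i)$, where the $\lambda_i$ are the outliers. So convergence is superlinear, in the sense of [4], when $M/n\to\infty$. When $Cn\le M=O(n)$, a fixed accuracy costs $O(n\log n)$ operations including the setup. This is the count that [13] observed experimentally for $C_n$.

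## 4 Sample Sizes For Circulant Preconditioners

### 4.1 A Sufficient Sample Size

Let $N^{\rm cor}$ be the normal matrix of the correlation method. The preconditioner $C_n$ of [13] is T. Chan's approximation of $N^{\rm cor}$. The next result is essentially known from the estimates cited in §1.2. We include a proof under our assumption for comparison.

**Theorem 2** *Let the process satisfy assumption* (**B**). *For each $0<\epsilon\le1$ there is a $K$ such that, if $M\ge C\epsilon^{-2}n\log n$, the probability that $C_n^{-1}N$ has at most $K$ $\epsilon$-outliers tends to 1.*

**Proof:** Each value of the generating polynomial of $N^{\rm cor}$ is a quadratic form in $\mathbf x$ with $\|Q\|\le2/m$ and $\|Q\|_F^2\le2/m$. The rows deleted by the other windows form two triangular Toeplitz matrices. After division by $\sqrt M$, the values of their generating polynomials are linear forms with $\|\mathbf w\|^2\le1/m$.

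By Bernstein's inequality, the supremum of a trigonometric polynomial of degree less than $n$ is at most twice its maximum over $8n$ equispaced points. Let $R_n=(r_{k-l})$. Lemma 5 and (12) then give, with probability tending to 1,
$$\|N^{\rm cor}-R_n\|+\|N-R_n\|\le C\sqrt{(\log n)/m}.$$

Let $\tilde R_n$ be T. Chan's approximation of $R_n$. Then $\tilde R_n\ge I/\kappa$ and $\|C_n-\tilde R_n\|\le\|N^{\rm cor}-R_n\|$. Since $s$ is positive and continuous, [5, Theorem 1] gives a $K$ such that for large $n$, at most $K$ eigenvalues of $R_n-\tilde R_n$ exceed $\epsilon/(4\kappa)$ in modulus. For $M\ge C\epsilon^{-2}n\log n$ we have $C_n\ge I/(2\kappa)$, and $N-C_n$ is within $\epsilon/(4\kappa)$ of $R_n-\tilde R_n$ in norm. The interlacing theorem gives the result. □

Under the weaker assumptions of [13], the same argument gives clustering when $M/n^2\to\infty$. Indeed, $\mathcal E\|N^{\rm cor}-\mathcal EN^{\rm cor}\|_F^2$ and the expected trace of the positive semidefinite matrix $N^{\rm cor}-N$ are then both $O(n^2/M)$.

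### 4.2 A Necessary Sample Size

We now show that the logarithm cannot be removed within the class of circulants, however the circulant is chosen from the data.

**Theorem 3** *Let the process be real Gaussian or circularly symmetric complex Gaussian, and let it satisfy assumption* (**B**). *Fix $0<\epsilon\le1/3$, and suppose that*
$$400\,n\le M\le c\,\epsilon^{-2}n\log n.$$
*Then for each windowing method, with probability tending to 1, $\Omega^{-1}N$ has at least $n^{1/10}$ $\epsilon$-outliers for every positive definite circulant $\Omega$.*

**Proof:** Let $Z$ be the cyclic shift by $\lfloor n/2\rfloor$ places, and put $\lambda=(1+\epsilon)/(1-\epsilon)\le2$. Suppose that $\Omega^{-1}N$ has $K$ $\epsilon$-outliers. Since $Z^*\Omega Z=\Omega$,
$$v^*Nv\le(1+\epsilon)\,v^*\Omega v=(1+\epsilon)(Zv)^*\Omega Zv\le\lambda\,(Zv)^*NZv$$
on a subspace of codimension at most $2K$. Thus $\Delta=N-\lambda Z^*NZ$ has at most $2K$ positive eigenvalues.

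Put $k=\lceil n^{1/9}\rceil$. It suffices to prove that, with probability tending to 1, $\Delta$ has at least $k/2$ positive eigenvalues. We do this by adding a weak signal that changes the law of the data very little.

*The signal.* Put $L=400$, $J=\lfloor m/L\rfloor$ and
$$\chi=\Big(\frac{\log n}{2\kappa^2Lm}\Big)^{1/2}.$$
We choose the constant $c$ in the theorem so that $\chi\ge200\kappa\epsilon$.

Consider the frequencies $\theta=(2j+1)\pi/n\in[\pi/4,3\pi/4]$ for which $j$ is a multiple of $\lfloor\sqrt n\rfloor$. From these form $k$ disjoint groups of equal size $g\ge\sqrt n/(8k)$. Choose one frequency uniformly and independently from each group, and call the resulting set $S$. Divide $[1,JLn]$ into $J$ segments of length $Ln$. On each segment put
$$\sigma_t=\sqrt{\chi/n}\,\sum_{\theta\in S}\pm\cos\theta t,$$
with independent uniform signs for every frequency and segment. Put $\sigma_t=0$ elsewhere. The signal is independent of $\mathbf x$.

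*The signal is undetectable.* By (**B1**), we can write $\mathbf x=(2\kappa)^{-1/2}\mathbf w+\mathbf x'$, where $\mathbf w$ is a real standard Gaussian vector independent of $\mathbf x'$. Adding $\sigma$ shifts $\mathbf w$ by $\sqrt{2\kappa}\,\sigma$. On each segment the cosines are orthogonal, and each contributes squared norm $\kappa L\chi$ to this shift.

Let $\mathcal L$ be the likelihood ratio of the shifted vector with respect to $\mathbf w$, and let $\sigma'$ be an independent copy of $\sigma$. Since $\cosh^J(\kappa L\chi)\le\exp(\kappa^2L\chi^2m/2)=n^{1/4}$,
$$\mathcal E\mathcal L^2=\mathcal Ee^{2\kappa\,\sigma^T\sigma'}=\Big(1+\frac{\cosh^J(\kappa L\chi)-1}g\Big)^k\le\exp(8k^2n^{-1/4})\to1.$$
So the total variation distance between the laws of $\mathbf x$ and $\mathbf x+\sigma$ tends to zero. We may therefore work with $\mathbf x+\sigma$, conditionally on $\sigma$. We write $T(\cdot)$, $N(\cdot)$ and $\Delta(\cdot)$ to show the dependence on the data.

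*Contribution of the signal.* The vectors $f_\theta=n^{-1/2}(e^{\mathrm i\theta l})_{l=0}^{n-1}$, $\theta\in\pm S$, are orthonormal. Let $V$ be the matrix with columns $f_\theta$, $\theta\in S$, and let $u$ be any unit vector. For $t$ among the last $(L-1)n$ positions of a segment,
$$(T(\sigma)u)_t=\frac{\sqrt\chi}2\sum_{\theta\in\pm S}\pm e^{\mathrm i\theta t}f_\theta^*u.$$
These rows belong to every window, and the exponentials are orthogonal over them.

The other nonzero rows lie in $J+1$ runs of $n$ rows. Each run involves at most two stretches of $n$ samples, each lying within one segment. As the frequencies are separated, the generating polynomial of such a stretch is bounded by $\frac12\sqrt{\chi/n}\,(n+Ck\sqrt n)\le\sqrt{\chi n}$. Each run therefore contributes at most $4\chi n$ to $\|T(\sigma)u\|^2$. Consequently
$$0\le u^*N(\sigma)u-\frac{J(L-1)\chi}{4m}\sum_{\theta\in\pm S}|f_\theta^*u|^2\le\frac{4\chi(J+1)}m\le\frac\chi{50}. \tag{15}$$
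In particular $\|N(\sigma)\|\le\chi$, and $V^*N(\sigma)V\ge(\chi/9)I$.

Since $e^{\mathrm i\theta n}=-1$, the vector $Zf_\theta$ is, up to a phase, $f_\theta$ with its first $\lfloor n/2\rfloor$ entries negated. Summing geometric series gives $|f_{\theta'}^*Zf_\theta|\le Cn^{-1/2}$ for all $\theta,\theta'\in\pm S$. For $u$ in the range of $ZV$, the sum in (15) is thus $O(k^2/n)$. Hence
$$V^*\Delta(\sigma)V\ge\Big(\frac19-\frac1{25}-o(1)\Big)\chi I. \tag{16}$$

*Contribution of the mean.* Let $R^\circ$ be the circulant with diagonals $r_l$, $|l|\le\ell$. By (12), $\mathcal EN(\mathbf x)-R^\circ$ is the sum of a matrix of norm at most $\kappa/m+\tau(\ell)$ and a corner matrix whose entries have absolute sum at most $\kappa\ell$. Unit vectors in the ranges of $V$ and $ZV$ have entries of modulus at most $\sqrt{k/n}$. So the corner matrix contributes at most $\kappa\ell k/n=o(1)$ on them.

Now $Z^*R^\circ Z=R^\circ$, $\|\mathcal EN(\mathbf x)\|\le\kappa$ and $\lambda-1\le3\epsilon$. Also $1/m=o(\chi)$ and $\chi\ge200\kappa\epsilon$. Therefore
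$$V^*\mathcal E\Delta(\mathbf x)V\ge-(3\kappa\epsilon+o(\chi))I.$$
The cross terms between $\mathbf x$ and $\sigma$ have mean zero. Together with (16), this gives, for large $n$,
$$V^*\mathcal E\Delta(\mathbf x+\sigma)V\ge(\chi/20)I. \tag{17}$$

*Fluctuations.* Let $u_1,\dots,u_k$ be the columns of $V$ or of $ZV$, and write $T(\mathbf x)u_i=D_i\mathbf x$. Each $D_i$ is a section of the convolution by $u_i$, so $\|D_i\|_F^2\le M$. By Bessel's inequality, the generating polynomials of the $u_i$ have squared moduli summing to at most $n$. Hence $\sum_iD_iD_i^*\le nI$.

By Lemma 5, the variances of the $k^2$ numbers $u_i^*N(\mathbf x)u_j$ sum to at most
$$\frac C{M^2}\sum_{i,j}\|D_i^*D_j\|_F^2\le\frac{Ck}m.$$
The variances of the cross terms sum to at most
$$\frac C{M^2}\sum_{i,j}\|D_i^*T(\sigma)u_j\|^2\le\frac{Ck\chi}m.$$
So, with $\Delta=\Delta(\mathbf x+\sigma)$, we have $\mathcal E\|V^*(\Delta-\mathcal E\Delta)V\|_F^2\le Ck(1+\chi)/m$. The expected number of eigenvalues of $V^*(\Delta-\mathcal E\Delta)V$ with modulus at least $\chi/20$ is therefore at most
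$$\frac{Ck(1+\chi)}{m\chi^2}\le\frac{Ck}{\sqrt{\log n}}.$$
These bounds are uniform in $\sigma$. By (17) and Markov's inequality, $V^*\Delta V$ has at least $k/2$ positive eigenvalues with probability tending to 1. The same is then true of $\Delta$. □

Combining Theorems 2 and 3, and passing to subsequences where necessary, we obtain the following.

**Corollary 2** *For the Gaussian processes of Theorem 3 and sample sizes $M\ge400n$, the spectrum of $C_n^{-1}N$ is clustered if and only if $M/(n\log n)\to\infty$. If this condition fails, no sequence of positive definite circulant preconditioners gives a clustered spectrum.*

## 5 Concluding Remarks

For the Gaussian processes considered here, a circulant needs of order $\epsilon^{-2}n\log n$ samples to leave boundedly many $\epsilon$-outliers. Joining adjacent Fourier modes into blocks lowers this to $O(\epsilon^{-2}n)$, also for sub-Gaussian linear processes, while each iteration still costs $O(n\log n)$ operations.

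The results are asymptotic and assume exact arithmetic. The constants $q$, $B$ and $\Theta$ were chosen to shorten the proofs and are far too large for computation, so we report no numerical experiments. It remains open to find practical thresholds for the block selection, to treat small ratios $M/n$, and to replace (**B2**) by a moment condition.
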